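# Higher-Order De-biased Lasso for Generalized Linear Models and the Sparsity Limit of Root-$n$ Inference When $p<n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear model with fewer covariates than observations, least squares gives root-$n$ inference however many coefficients are non-zero. For generalized linear models with an unknown covariate distribution, the de-biased lasso is known to be valid only when the number $s_0$ of non-zero coefficients is well below $n^{1/2}$. We determine how much sparsity is needed. We propose a de-biased lasso of arbitrary order, built from inverses of leave-out Hessian matrices. It is root-$n$ consistent and asymptotically normal for every linear combination of the coefficients when $p/n$ stays below one and $s_0\le n^a$, for any fixed $a<1$. The inverse information matrix need not be sparse, and the covariate distribution need not be known. We also prove a converse. In logistic regression with $p/n\to\kappa\in(1/2,1)$, root-$n$ inference is possible if and only if $\limsup\log s_0/\log n<1$. This remains so when the covariate density is known to lie within a factor $1+o(1)$ of the standard normal density.

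**Keywords:** bias correction, leave-out estimation, logistic regression, minimax lower bound, proportional asymptotics

## 1 Introduction

Joint analyses of genetic variants often fit a generalized linear model (GLM) whose dimension $p$ is a sizeable fraction of the sample size $n$. In the lung cancer study of Xia, Nan and Li (2021), for example, 107 covariates are fitted to 297 non-smokers. When a trait is polygenic, the number $s_0$ of non-zero coefficients may also be large. For a Gaussian response neither feature is an obstacle, because least squares is unbiased whenever the design has full column rank. We ask how much of this conclusion survives for binary and count responses.

One stream of work de-biases the lasso (Zhang and Zhang, 2014; van de Geer et al., 2014; Javanmard and Montanari, 2014). Xia, Nan and Li (2021) observed that the usual sparsity assumption on the inverse information matrix is hard to justify in a GLM, and proposed inverting the sample Hessian directly. Their theory requires $p^2/n\to0$ and $s_0\log(p)(p/n)^{1/2}\to0$, and they ask for weaker conditions. Methods for binary responses that allow larger $p$ still require $s_0$ to be of smaller order than $n^{1/2}$ (Guo et al., 2021; Cai, Guo and Ma, 2023). That order is necessary for unknown designs when $p$ is much larger than $n$ (Cai and Guo, 2017), but the lower bound gives no restriction when $p<n$.

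Another stream dispenses with sparsity. The jackknife is valid when $p$ is of smaller order than $n^{2/3}$, up to logarithms (Lin et al., 2024). When $p$ is proportional to $n$, inference has been developed for Gaussian covariates (Sur and Candès, 2019; Zhao, Sur and Candès, 2022; Chen, Liu and Mukherjee, 2024), with some extensions to linear transformations of independent variables.

We prove two results for an unknown covariate distribution. First, direct Hessian inversion can be carried to any order $K$. The resulting estimator allows every sparsity exponent below $K/(K+1)$ and every ratio $p/n$ bounded below one. Second, the limiting exponent one cannot be attained. In logistic regression with $p/n\to\kappa\in(1/2,1)$, no estimator is root-$n$ consistent when $s_0=n^{1-o(1)}$. This includes $s_0=n/\log^{100}n$, where the lasso consistently estimates the whole coefficient vector.

Section 2 constructs the estimator and Section 3 states the theorems. Further comparison with the literature is left to Section 4. Proofs are in Web Appendix A.

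## 2 Method

### 2.1 Background and set-up in generalized linear models

We write $\|\cdot\|_q$ for vector $\ell_q$ norms, $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The symbol $\odot$ denotes the entrywise product and $e_j$ the $j$th unit vector. For a random vector,
$$\|x\|_{\psi_2}=\sup_{\|u\|_2=1}\ \sup_{\nu\ge1}\ \nu^{-1/2}(E|u^Tx|^\nu)^{1/\nu}.$$

Let $(y_i,x_i)$, $i=1,\dots,n$, be independent copies of $(y,x)$, where $x\in\mathbb R^p$ may contain an intercept. Given $x$, the response has density $\exp\{yx^T\xi^0-b(x^T\xi^0)\}$ with respect to a fixed measure. The vector $\xi^0$ has $s_0$ non-zero entries. The dimension, $\xi^0$ and the law of $x$ may all change with $n$.

We reserve the last $n_0=\lceil n/\log n\rceil$ observations for an initial fit and put $m=n-n_0$. The initial estimator is
$$\hat\xi=\arg\min_\xi\Big[n_0^{-1}\sum_{i>m}\{b(x_i^T\xi)-y_ix_i^T\xi\}+\lambda\|\xi\|_1\Big],\qquad\lambda=n^{-1/2}\log^2n.$$
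Its error is denoted by $h=\xi^0-\hat\xi$. In the rest of this section, indices run over $1,\dots,m$.

### 2.2 Higher-order de-biased lasso

Define
$$\hat v_i=b''(x_i^T\hat\xi),\qquad r_i=\frac{y_i-b'(x_i^T\hat\xi)}{\hat v_i},\qquad \phi_i(u)=\frac{\hat v_i}{\int_0^1b''(x_i^T\hat\xi+\tau u)\,d\tau}.$$
Given $\hat\xi$ and the covariates, the working residuals $r_i$ are independent. Their means $t_i$ satisfy $x_i^Th=t_i\phi_i(x_i^Th)$.

For a sequence $I$ of distinct indices, let
$$\hat\Theta_I=\Big(n^{-1}\sum_{j\notin I}\hat v_jx_jx_j^T\Big)^{-1},\qquad\hat\Theta=\hat\Theta_\emptyset .$$
Singular matrices are given their Moore–Penrose inverse. Whenever the true inverse exists,
$$h=n^{-1}\sum_{j\notin I}t_j\,\hat v_j\,\phi_j(x_j^Th)\,\hat\Theta_Ix_j.\tag{1}$$
Thus $h$ can be represented without using any observation in $I$.

Define maps $G_I:\mathbb R^p\to\mathbb R^p$ recursively by $G_\emptyset(g)=g$ and, for $j\notin I$,
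$$G_{Ij}(g)=n^{-1}\hat v_j\,\phi_j(x_j^Tg)\Big\{\int_0^1\nabla G_I(\tau g)\,d\tau\Big\}\hat\Theta_Ix_j,\tag{2}$$
where $\nabla G_I$ is the Jacobian. The fundamental theorem of calculus and (1) give $G_I(h)=G_I(0)+\sum_{j\notin I}t_jG_{Ij}(h)$. Iterating yields the exact expansion
$$h=\sum_{1\le|I|\le K}G_I(0)\prod_{i\in I}t_i+\sum_{|I|=K+1}G_I(h)\prod_{i\in I}t_i.\tag{3}$$

The indices in $I$ are distinct, so $\prod_{i\in I}r_i$ is conditionally unbiased for $\prod_{i\in I}t_i$. We therefore propose the de-biased lasso of order $K$,
$$\hat\xi^{(K)}=\hat\xi+\sum_{1\le|I|\le K}G_I(0)\prod_{i\in I}r_i.\tag{4}$$
For a set $J$, let $c_J$ be the sum of $G_I(0)$ over all orderings $I$ of $J$. The covariance estimator is
$$\hat V=n\sum_{1\le|J|\le K}c_Jc_J^T\prod_{j\in J}\hat v_j^{-1}.\tag{5}$$
Only finitely many derivatives of the $\phi_i$ at zero enter (4) and (5). For fixed $K$, both can be computed in polynomial time.

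For $K=1$, (4) is the estimator of Xia, Nan and Li (2021) with a separately fitted lasso. For $K=2$,
$$\hat\xi^{(2)}=\hat\xi^{(1)}-\frac1{2n}\hat\Theta\sum_ib'''(x_i^T\hat\xi)\,r_i\,x_ix_i^T\big(\hat\xi^{(1)}_{-i}-\hat\xi\big),$$
where $\hat\xi^{(1)}_{-i}$ omits observation $i$.

## 3 Theoretical results

All constants in the following conditions are positive and free of $n$.

**Assumption 1.** $\|x\|_{\psi_2}\le C_0$, $\lambda_{\min}\{E(xx^T)\}\ge c_0$ and $\|\xi^0\|_2\le C_0$.

**Assumption 2.** The function $b$ is finite on $\mathbb R$. For each $k\ge2$, $|b^{(k)}(u)|+1/b''(u)\le C_ke^{C_k|u|}$ for all $u$.

**Assumption 3.** With probability tending to one, $\lambda_{\min}(n^{-1}\sum_{i\in J}x_ix_i^T)\ge c_0$ for every $J\subset\{1,\dots,n\}$ with $|J|\ge(1-c_0)n$.

Assumption 1 permits dependent covariates and an unbounded linear predictor. Assumption 2 covers logistic, Poisson and linear regression. Assumption 3 says that the design stays well conditioned after a small fraction of its rows is removed, and it is the only restriction on $p$.

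Assumption 3 holds whenever $\limsup p/n<1$ and $x=\Sigma^{1/2}z$, where $\lambda_{\min}(\Sigma)$ is bounded below and $z$ has i.i.d. standardized sub-Gaussian entries. In that case the bound fails for a given $J$ with probability at most $e^{-cn}$ (Rudelson and Vershynin, 2009), and a union bound applies for small $c_0$.

**Theorem 1.** *Suppose that Assumptions 1–3 hold and that $s_0\le n^a$ for a fixed $a\in(0,1)$. Fix an integer $K>a/(1-a)$.*

*(i) For any non-random $\alpha_n\in\mathbb R^p$ with $\|\alpha_n\|_2=1$,*
$$\frac{n^{1/2}\alpha_n^T(\hat\xi^{(K)}-\xi^0)}{(\alpha_n^T\hat V\alpha_n)^{1/2}}\xrightarrow{\mathcal D}N(0,1).$$
*Moreover, $\alpha_n^T\hat V\alpha_n=\alpha_n^T\hat\Theta\alpha_n+O_P(p/n)$, and both this quantity and its reciprocal are $O_P(1)$.*

*(ii) For any non-random matrix $A_n$ with a fixed number $k$ of orthonormal rows,*
$$n^{1/2}(A_n\hat VA_n^T)^{-1/2}A_n(\hat\xi^{(K)}-\xi^0)\xrightarrow{\mathcal D}N_k(0,I_k).$$

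**Remark 1.** The interval $\alpha_n^T\hat\xi^{(K)}\pm z_{r/2}(\alpha_n^T\hat V\alpha_n/n)^{1/2}$ has asymptotic coverage $1-r$ and length of order $n^{-1/2}$, even for dense $\alpha_n$. Here $z_{r/2}$ is the upper $r/2$ normal quantile. Orders $K=1,2,3$ permit sparsity exponents below $1/2$, $2/3$ and $3/4$. When $p/n\to0$, the additional corrections leave the standard error asymptotically unchanged.

We next show that the restriction $a<1$ is needed for every method. Let $\mathcal P_n(s)$ consist of the logistic regression models in which $s_0\le s$, $\|\xi^0\|_2\le1$, and the density of $x$ lies between $1-1/\log n$ and $1+1/\log n$ times the $N(0,I_p)$ density.

**Theorem 2.** *Let $p/n\to\kappa\in(1/2,1)$. For every $T>0$ there is an $a<1$ such that*
$$\liminf_{n\to\infty}\ \inf_{\tilde\xi_1}\ \sup_{P\in\mathcal P_n(n^a)}P\big(n^{1/2}|\tilde\xi_1-\xi_1^0|\ge T\big)\ge\frac13,$$
*where the infimum is over all estimators.*

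**Corollary 3.** *Let $p/n\to\kappa\in(1/2,1)$ and $1\le s_n\le p$. An estimator of $\xi_1^0$ with error $O_P(n^{-1/2})$ uniformly over $\mathcal P_n(s_n)$ exists if and only if*
$$\limsup_{n\to\infty}\frac{\log s_n}{\log n}<1.$$

**Remark 2.** The difference from linear regression comes from the discreteness of the response. Let $Z$ contain all covariates but the first, and code the responses as a vector $Y$ of signs. When $\kappa>1/2$, polynomials in $Z$ and the nuisance score $Z^TY$ recover $Y$ to any fixed accuracy. We embed such a polynomial in the unknown covariate distribution. The first covariate then depends only on the other covariates, yet appears to depend on the response.

**Remark 3.** If the covariates are known to be exactly $N(0,I_p)$, moment methods give root-$n$ estimation without sparsity (Chen, Liu and Mukherjee, 2024). By Theorem 2, no such guarantee survives a vanishing relative error in the covariate density when $1/2<\kappa<1$.

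## 4 Concluding remarks

When $p/n$ stays below one, $n^{1/2}$ is not the sparsity limit for inference in a GLM. Any exponent below one suffices, and for logistic regression with $1/2<\kappa<1$ this range is exact.

Higher-order corrections go back to projected scores (Waterman and Lindsay, 1996) and higher-order influence functions (Robins et al., 2008). They also appear as higher-order orthogonality in Mackey, Syrgkanis and Zadik (2018) and Chetverikov, Sørensen and Tsyvinski (2026). Bonhomme et al. (2026) index orthogonal moments by rooted trees. Chang and Kuchibhotla (2026) de-bias smooth functionals to high order in dimension $o(n)$.

A particular difficulty arises when $p>n/2$: the sample cannot be split into even two parts with invertible Hessians. Recursion (2) avoids this by deleting one observation at a time. It extends to nonlinear models, and to every order, the leave-out device of Kline, Saggio and Sølvsten (2020) and Anatolyev and Sølvsten (2023). Our analysis combines leave-one-out arguments in the style of El Karoui et al. (2013) with an inequality of Mingo and Speicher (2012).

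The lower bound uses covariates that are non-Gaussian only in hidden directions, as in Diakonikolas, Kane and Stewart (2017), although our bound has no computational restriction. The decoder is approximate message passing (Donoho, Maleki and Montanari, 2009), and $1/2$ is the known threshold for convex recovery of a sign vector (Donoho and Tanner, 2010). The new step is to reproduce the decoder as a posterior mean in a model with i.i.d. rows and sparse coefficients.

We do not determine the optimal variance for a given exponent $a$, and we do not claim that $1/2$ is the smallest ratio for which Theorem 2 holds. The results are asymptotic. The cost and the variance of (4) increase with $K$, and its finite-sample behaviour has not been studied here.

## Web Appendix A. Technical proofs

### A.1 Lemmas

Lemmas S1–S3 are used for Theorem 1, and Lemmas S4 and S5 for Theorem 2. The first is a standard lasso bound (cf. Negahban et al., 2012).

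**Lemma S1.** *Under the conditions of Theorem 1, $\|h\|_2\le\epsilon_n:=n^{-(1-a)/2}\log^3n$ with probability tending to one.*

*Proof.* Each coordinate of the score at $\xi^0$ averages $n_0$ centred i.i.d. variables with bounded moments of every order. By the Fuk–Nagaev inequality, all $p\le n$ coordinates are at most $\lambda/2$ in absolute value with probability tending to one.

On this event suppose that $\|h\|_2>\epsilon_n$. By convexity, some $g$ with $\|g\|_2=\epsilon_n$ has penalized loss at $\xi^0+g$ no larger than at $\xi^0$. Let $D(g)\ge0$ be the remainder in the first-order expansion of the unpenalized loss at $\xi^0$. The basic inequality gives
$$\|g\|_1\le4n^{a/2}\epsilon_n,\qquad D(g)\le\tfrac32\lambda n^{a/2}\epsilon_n=o(\epsilon_n^2).$$
On the other hand, for every fixed $M$ there is a $c_M>0$ with
$$D(g)\ge c_M\epsilon_n^2\ n_0^{-1}\sum_{i>m}1\{|x_i^T\xi^0|\le M\}\min\{(x_i^Tg/\epsilon_n)^2,M^2\}.$$
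For large $M$, the average has expectation at least $c_0/2$ for each such $g$. By symmetrization and contraction, its deviation is uniformly $O_P\{(n^a\log n/n_0)^{1/2}\}=o_P(1)$. The two bounds on $D(g)$ are therefore incompatible with probability tending to one. ∎

For Theorem 1 we condition on a reserved sample with $\|h\|_2\le\epsilon_n$. Let $\mathcal E$ be the event that the matrices defining $\hat\Theta_I$ are invertible, with $\|\hat\Theta_I\|\le C$, for all $|I|\le K+2$. For large $M$, fewer than $c_0n/2$ rows have $|x_i^T\hat\xi|>M$ with probability tending to one. Assumption 3 then gives $P(\mathcal E)\to1$ for a suitable constant $C$.

We write $R\prec\delta_n$ if, for every fixed $\nu\ge1$,
$$\{E(|R|^\nu1_{\mathcal E})\}^{1/\nu}\le n^{o(1)}\delta_n,$$
uniformly in any indices or parameters of $R$. Such bounds may be added, integrated and multiplied. They also pass to maxima over polynomially many indices. We repeatedly use the following consequence of Assumption 1:

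(L) If $\zeta$ is a function of the rows other than $j$, then $|x_j^T\zeta|\le R\|\zeta\|_2$, where $R$ has bounded moments of every order.

Call a random vector $F$, indexed by the rows, *stable* if $\|F\|_\infty\prec1$ and, for each $j$, there is a function $F^{(j)}$ of the other rows with $\|F-F^{(j)}\|_2\prec1$. Entrywise products of stable vectors are stable. So is any vector whose $i$th entry depends only on row $i$ and has bounded moments of every order.

The next lemma is the two-edge-connected case of the operator bound of Mingo and Speicher (2012). Graphs may have loops and multiple edges. A bridge is an edge whose removal disconnects the graph.

**Lemma S2 (Mingo and Speicher).** *Let a connected graph without bridges carry an $m\times m$ matrix $T_e$ on each edge $e=(e_-,e_+)$, and let $o\ne o'$ be vertices. Let $M_{ij}$ be the sum of $\prod_e(T_e)_{i_{e_-}i_{e_+}}$ over all labellings of the vertices by $\{1,\dots,m\}$ with $i_o=i$ and $i_{o'}=j$. Then $\|M\|\le\prod_e\|T_e\|$.*

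Let $\tilde X$ have rows $\tilde x_i^T=\hat v_i^{1/2}x_i^T$, and let $H=n^{-1}\tilde X\hat\Theta\tilde X^T$ be its hat matrix. For a fixed unit vector $\alpha$, put $A=\tilde X\hat\Theta\alpha$.

**Lemma S3.** *(i) The vectors $A$ and $\{(1-H_{ii})^{-1}\}_i$ are stable, and $HF$ is stable whenever $F$ is.*

*(ii) For a fixed connected graph $\Gamma$ with a stable vector $f_v$ at each vertex,*
$$\sum_{(i_v)}\ \prod_eH_{i_{e_-}i_{e_+}}\prod_vf_v(i_v)\prec n.$$
*The same bound holds if the labels $i_v$ are required to be distinct.*

*Proof.* (i) Let $H^{(j)}$ and $A^{(j)}$ be computed with row $j$ of $\tilde X$ set to zero. For any vector $F'$, put $\zeta=n^{-1}\hat\Theta_{\{j\}}\sum_{i\ne j}\tilde x_iF_i'$. On $\mathcal E$, the Sherman–Morrison formula gives
$$(H-H^{(j)})F'=(F_j'-\tilde x_j^T\zeta)He_j+(\tilde x_j^T\zeta)e_j,\tag{S1}$$
$$A-A^{(j)}=(\tilde x_j^T\hat\Theta_{\{j\}}\alpha)(e_j-He_j).\tag{S2}$$

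Take $F'=F^{(j)}$. Then $\|\zeta\|_2\le Cn^{-1/2}\|F^{(j)}\|_2\prec1$, so (L) gives $\|HF-H^{(j)}F^{(j)}\|_2\prec1$. The $j$th entry of $H^{(j)}F^{(j)}$ is zero, and hence $(HF)_j\prec1$. Thus $HF$ is stable. The same reasoning with (S2) applies to $A$.

By (S1), $H-H^{(j)}$ has rank at most two, so $\|H-H^{(j)}\|_F\le2$. Also
$$(1-H_{ii})^{-1}=1+n^{-1}\tilde x_i^T\hat\Theta_{\{i\}}\tilde x_i\prec1,$$
and likewise for $H^{(j)}$. These facts give the remaining claim.

(ii) Choose a root $o$, and let $F_\Gamma(i)$ be the sum restricted to $i_o=i$. It suffices to show that $F_\Gamma$ is stable. We use induction on the number of bridges.

Suppose there are none. Regard each $f_v$ as a loop carrying $\operatorname{diag}(f_v)$. Join a new vertex to $o$ by two edges carrying the identity. Lemma S2 then gives $\|F_\Gamma\|_\infty\prec1$.

Define $F_\Gamma^{(j)}$ using $H^{(j)}$ and the $f_v^{(j)}$, and replace one matrix at a time. Each resulting difference is a graph sum in which one edge carries a matrix $\Delta$ with $\|\Delta\|_F\prec1$. Take a singular value decomposition $\Delta=U_1\operatorname{diag}(d)U_2^T$, and subdivide that edge into two edges carrying $U_1$ and $U_2^T$. The graph still has no bridges. The difference equals $Md$, where $M$ is the matrix of Lemma S2 for $o$ and the new vertex. Its Euclidean norm is therefore $\prec1$.

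If there is a bridge, let $\Gamma'$ be the part beyond it, rooted at the far endpoint. Summing over $\Gamma'$ leaves the weight $HF_{\Gamma'}$ at the near endpoint. This weight is stable by induction and (i), and the remaining graph has fewer bridges.

Finally, inclusion–exclusion expresses a sum over distinct labels through unrestricted sums on graphs with identified vertices. These graphs are still connected. ∎

In the last two lemmas, $Z$ is an $n\times d$ matrix with rows $z_i^T$, where $d\le n$. We put $W=ZZ^T/n$, let $Y\in\{-1,1\}^n$, and take $\mathcal E$ to be the whole sample space.

**Lemma S4.** *Suppose that the rows $(z_i,Y_i)$ are independent and $\|z_i\|_{\psi_2}\le C$. Then $\|W\|\prec1$, and $WF$ is stable whenever $F$ is.*

*Proof.* The norm bound follows from the usual net argument. The second claim is proved as in Lemma S3(i), with (S1) replaced by
$$(W-W^{(j)})F'=F_j'We_j+(z_j^T\zeta)e_j,\qquad\zeta=n^{-1}\sum_{i\ne j}z_iF_i'.\qquad∎$$

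Consider a rooted forest on nodes $1,\dots,L$, numbered so that children precede parents. Write $\operatorname{ch}(l)$ for the children of $l$, and put
$$\mu_l=WY\ \text{ at a leaf},\qquad\mu_l=W\bigodot_{l'\in\operatorname{ch}(l)}\mu_{l'}\ \text{ otherwise}.\tag{S3}$$
A *decoder* is a vector
$$\mathcal D(Z,Y)=\sum_{R}c_R\bigodot_{l\in R}\mu_l,\tag{S4}$$
where the sets $R$ partition the roots and the $c_R$ are bounded non-random coefficients. The forest and the partition do not depend on $n$.

**Lemma S5.** *Let $Z$ have i.i.d. $N(0,1)$ entries, let $Y$ be uniform and independent of $Z$, and let $d/n\to\kappa\in(1/2,1)$. For each $\delta>0$ there is a decoder with $n^{-1}\|\mathcal D(Z,Y)-Y\|_2^2\le\delta+o_P(1)$.*

*Proof.* Let $S$ be a uniform sign and $N$ an independent standard normal variable. Given functions $P_t$, define
$$\tau_0^2=1/\kappa,\qquad\kappa\tau_{t+1}^2=E\{P_t(S+\tau_tN)-S\}^2,\qquad\kappa\beta_{t+1}=EP_t'(S+\tau_tN).$$
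Starting from $\hat Y^0=0$ and $g^{-1}=0$, with $\beta_0=0$, iterate
$$g^t=(n/d)W(Y-\hat Y^t)+\beta_tg^{t-1},\qquad\hat Y^{t+1}=P_t(\hat Y^t+g^t),$$
where $P_t$ acts entrywise. For Lipschitz, piecewise smooth $P_t$, Theorem 1 of Bayati and Montanari (2011) gives
$$n^{-1}\|\hat Y^t-Y\|_2^2\to\kappa\tau_t^2\quad\text{in probability}.\tag{S5}$$
Their iteration uses empirical averages that converge to the $\beta_t$. The Lipschitz property allows us to substitute the limits.

The limit (S5) also holds for polynomials (cf. Bayati, Lelarge and Montanari, 2015). Indeed, Wick's formula gives $E\|\hat Y^t+g^t\|_\nu^\nu=O(n)$ for every even $\nu$, since each pairing in a tree with $k$ factors $W$ leaves at most $k+1$ free indices against the factor $n^{-k}$. Clip the argument of every $P_t$ at $\pm M$. The Lipschitz constants are then polynomial in $M$. By induction and the moment bound, $\tau_t$ and $\beta_t$ change by $O(M^{-\nu})$ and $n^{-1/2}\hat Y^t$ changes by $O_P(M^{-\nu})$, for every $\nu$. Let $n\to\infty$ and then $M\to\infty$.

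Fix $\kappa'\in(1/2,\kappa)$. Projecting $S+\tau N$ onto $[-1,1]$ estimates $S$ with mean squared error at most $\tau^2/2$. Polynomials are dense in $L^2$ of a finite Gaussian mixture. We may therefore choose odd polynomials $P_t$ successively so that $\tau_{t+1}^2\le(\kappa'/\kappa)\tau_t^2$. After finitely many steps, $\kappa\tau_t^2\le\delta$.

Expanding $\hat Y^t$, with a separate node for each occurrence of $W$, puts it in the form (S4). ∎

### A.2 Proof of Theorem 1

Write $\alpha=\alpha_n$ and $\varepsilon_i=r_i-t_i$, and let $X$ denote the covariates. By Assumptions 1 and 2, the following functions of $x_i$ have bounded moments of every order, and so define stable vectors:

- $\hat v_i^{\pm1/2}$ and $t_i/\epsilon_n$;
- $\phi_i^{(k)}(\tau x_i^Th)$ for each fixed $k$, uniformly in $\tau\in[0,1]$;
- each conditional moment of $\varepsilon_i$.

*Step 1: the coefficients are connected graph monomials.* For $i\in I$ and $j\notin I$, put $B_{ij}^I=n^{-1}\hat v_jx_i^T\hat\Theta_Ix_j$. Let $I=(i_1,\dots,i_k)$ and $I_l=(i_1,\dots,i_l)$. Induction on (2) gives
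$$n\alpha^TG_I(g)=\hat v_{i_1}^{1/2}A_{i_1}\sum_\pi\prod_{l=2}^kB^{I_{l-1}}_{i_{\pi(l)}i_l}\int\prod_{l=1}^k\phi_{i_l}^{(d_l)}(\tau_lx_{i_l}^Tg)\,\nu_\pi(d\tau).\tag{S6}$$
Here $\pi$ assigns to each $l\ge2$ a parent $\pi(l)<l$, and $d_l$ is the number of children of $l$. The measure $\nu_\pi$ on $[0,1]^k$ has mass at most one and depends only on $\pi$.

The Woodbury formula gives
$$B^I_{ij}=\hat v_i^{-1/2}\hat v_j^{1/2}\{(\mathrm{Id}-H_{II})^{-1}H_{Ij}\}_i.$$
Write $\mathrm{Id}-H_{II}=D-O$, where $D$ is diagonal and $O$ is the off-diagonal part of $H_{II}$. For every $N$,
$$(\mathrm{Id}-H_{II})^{-1}=\sum_{l<N}(D^{-1}O)^lD^{-1}+(D^{-1}O)^N(\mathrm{Id}-H_{II})^{-1}.$$
For $i\ne j$, (L) gives
$$H_{ij}=n^{-1}(1-H_{ii})\tilde x_i^T\hat\Theta_{\{i\}}\tilde x_j\prec n^{-1/2}.$$
Also $(\mathrm{Id}-H_{II})^{-1}=\mathrm{Id}+n^{-1}\tilde X_I\hat\Theta_I\tilde X_I^T$ has norm $\prec1$. The remainder in the expansion is thus $\prec n^{-N/2}$. Each sum below has polynomially many terms, so this remainder is negligible for a large enough fixed $N$.

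Consequently, for $g=0$ or $g=h$, we may treat $n\alpha^TG_I(g)$ as a finite sum of integrals of monomials of the kind in Lemma S3(ii). Their graphs on $\{1,\dots,k\}$ are connected, because each new vertex is joined to an earlier one.

*Step 2: remainder terms.* Apply Lemma S3(ii) to the last sum in (3):
$$\sum_{|I|=K+1}\alpha^TG_I(h)\prod_{i\in I}t_i\prec\epsilon_n^{K+1}.$$
This is $o_P(n^{-1/2})$, since $(K+1)(1-a)>1$.

Next substitute $r_i=t_i+\varepsilon_i$ in (4). The terms with no $\varepsilon_i$ cancel against (3). Consider a sum in which a specified non-empty proper subset of the positions carries $\varepsilon_i$ and the other positions carry $t_i$.

In its second moment given $X$, a pair of sequences contributes only if their $\varepsilon$-indices agree as sets. Group the pairs by their pattern of equal indices. Each pattern glues two connected graphs along at least one vertex and contains at least two factors $t_i$. By Lemma S3(ii), the conditional second moment is $\prec n^{-2}\cdot n\cdot\epsilon_n^2$. Hence
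$$n^{1/2}\alpha^T(\hat\xi^{(K)}-\xi^0)=\alpha^TQ+o_P(1),\qquad Q=n^{1/2}\sum_{1\le|J|\le K}c_J\prod_{j\in J}\varepsilon_j.\tag{S7}$$

*Step 3: variance.* Given $X$, the products in $Q$ are centred and orthogonal. Moreover,
$$\max_j|\hat v_jE(\varepsilon_j^2\mid X)-1|\prec\epsilon_n.$$
Thus $\operatorname{Cov}(Q\mid X)$ lies between $\{1-o_P(1)\}\hat V$ and $\{1+o_P(1)\}\hat V$.

The singletons in (5) contribute exactly $\hat\Theta$. On $\mathcal E$,
$$\Big\{n^{-1}\sum_i\hat v_i(\alpha^Tx_i)^2\Big\}^{-1}\le\alpha^T\hat\Theta\alpha\le C,$$
and the quantity in braces is $O_P(1)$.

By (S2) and (L), the variables $A_i1_{\mathcal E}$ and $np^{-1/2}B_{ij}^I1_{\mathcal E}$ have bounded moments of every order. Hölder's inequality in (S6) gives, for $|I|=k$,
$$E\Big[1_{\mathcal E}\{\alpha^TG_I(0)\}^2\prod_{i\in I}\hat v_i^{-1}\Big]\le Cn^{-2}(p/n^2)^{k-1}.$$
The sets of size $k$ therefore contribute $O_P\{(p/n)^{k-1}\}$ to $\alpha^T\hat V\alpha$. This proves the assertions about the variance.

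*Step 4: normality.* Expand the $k$th conditional cumulant of $\alpha^TQ$ over $k$ index sequences. The joint cumulant of the corresponding products vanishes if the sequences split into two groups with no common index. For every other pattern of equal indices, the glued graph is connected. The joint cumulant is then a finite linear combination of products of conditional moments of single $\varepsilon_i$, which are stable vertex weights.

By Lemma S3(ii), the $k$th conditional cumulant is
$$\prec n^{k/2}\cdot n^{-k}\cdot n=n^{1-k/2}.$$
It tends to zero in probability for every $k\ge3$. Step 3 and the method of moments, applied along almost surely convergent subsequences, show that the standardized conditional law of $\alpha^TQ$ converges to $N(0,1)$. Together with (S7), this proves (i).

For (ii), polarization gives the same bounds for the joint cumulants of $A_nQ$. The eigenvalues of $A_n\hat VA_n^T$ are bounded above in probability by Step 3. They are bounded below in probability because $A_n\hat VA_n^T\succeq(A_n\hat\Theta^{-1}A_n^T)^{-1}$. The multivariate method of moments completes the proof. ∎

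### A.3 Proof of Theorem 2

Write $x=(w,z^T)^T$ with $z\in\mathbb R^d$ and $d=p-1$, and put $Y_i=2y_i-1$. Take the decoder of Lemma S5 for $\delta=1/(4T^2)$, with nodes $1,\dots,L$. Set
$$\theta=Tn^{-1/2},\qquad q=n^{-2^{-L}/12},\qquad\rho_l=q^{3\cdot2^{l-1}-1},\qquad\Omega_k=\prod_{l\le k}q\rho_l=q^{3(2^k-1)}.$$
These choices give $\rho_1=q^2$, $\Omega_L\ge n^{-1/4}$ and
$$\rho_k^2+\rho_{k+1}+n^{-1/2}/\Omega_L\le3q\Omega_k\qquad(1\le k\le L).\tag{S8}$$
Let $\omega_l$ be the product of $q\rho_{l'}$ over $l$ and its descendants $l'$. We prove the theorem with $a=1-2^{-L}/24$.

*Step 1: two mixtures of logistic models.* Attach to each node a hidden vector $u_l=n^{-1/2}\sigma_l$, where $\sigma_l\in\{-1,0,1\}^d$. Let $\pi_0$ be the law under which all entries of $\sigma=(\sigma_l)$ are independent and take the values $\pm1$ with probability $q/2$ each. Let $\chi$ denote clipping at $\pm\log n$. For a single row $(z,Y)$, define
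$$V_l=\rho_lYz^Tu_l\ \text{ at a leaf},\qquad V_l=\rho_l\,\chi(z^Tu_l)\prod_{l'\in\operatorname{ch}(l)}\chi(z^Tu_{l'})\ \text{ otherwise}.$$
With $\varphi$ the $N(0,I_d)$ density, give $(\sigma,Z,Y)$ the joint density proportional to
$$\pi_0(\sigma)\prod_{i=1}^n\varphi(z_i)\exp\Big\{\sum_lV_l(z_i,Y_i)\Big\}.\tag{S9}$$

Given $\sigma$, the rows are i.i.d. Only the leaf terms involve the response, so
$$P(Y_i\mid z_i,\sigma)\propto\exp(Y_i\gamma^Tz_i),\qquad\gamma=\sum_{\text{leaves}}\rho_lu_l.$$
We have $\|\gamma\|_2=O(q^2)$, and the other $V_l$ are uniformly $O(q^2\log^Ln)$. The rows are therefore sub-Gaussian, uniformly in $\sigma$. The marginal law of $\sigma$ has density at most $\exp(Cnq^2\log^Ln)$ with respect to $\pi_0$. Under $\pi_0$, more than $2Lqn$ entries are non-zero with probability at most $e^{-Lqn/3}$. It follows that $\|\gamma\|_0\le n^a-1$ with probability tending to one.

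Put
$$f(z)=\sum_Rc_R\prod_{l\in R}\frac{\chi(z^Tu_l)}{\omega_l},\qquad F=\{f(z_i)\}_{i\le n}.$$
Let $N\sim N(0,I_n)$ be independent of $(\sigma,Z,Y)$. Generate the first covariate vector in one of two ways:
$$\mathsf H_0:\ w=\theta F+N,\qquad\qquad\mathsf H_1:\ w=\theta Y+N.$$
Given $\sigma$, both are logistic models with i.i.d. rows. Their coefficient vectors are $(0,2\gamma)$ under $\mathsf H_0$ and $(2\theta,2\gamma)$ under $\mathsf H_1$.

We have $\theta|f|=O(n^{-1/4}\log^Ln)$. Consider the set where the first covariate and all $z^Tu_l$ are at most $\log n$ in absolute value. On this set, the ratio of either covariate density to the standard normal density is $1+O(q)$. Its complement has probability smaller than any power of $1/n$ under all three laws.

Replace the density ratio by one on the complement and renormalize, keeping the logistic law of the response. This changes the law of the sample by $o(1)$ in total variation. The modified models belong to $\mathcal P_n(n^a)$, apart from a set of $\sigma$ of vanishing probability. It remains to compare the unmodified mixtures $\mathsf H_0$ and $\mathsf H_1$.

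*Step 2: the decoder still works under (S9).* Given $\sigma$, the component of $z_i$ orthogonal to $u_1,\dots,u_L$ is Gaussian and independent of the rest of the row. The remaining component, of dimension at most $L$, and $Y_i$ have a joint law within $O(q)$ in total variation of an independent Gaussian vector and uniform sign.

Coupling these parts maximally in each row gives a pair $(Z',Y')$, distributed as in Lemma S5, with
$$\|Z-Z'\|_F^2+\|Y-Y'\|_2^2\prec qn.$$
In particular $\|W-W'\|\prec q^{1/2}$. By Lemma S4, all vectors in (S3) have entries $\prec1$ for both pairs. Induction through the forest gives $\|\mathcal D(Z,Y)-\mathcal D(Z',Y')\|_2\prec(qn)^{1/2}$. Hence
$$n^{-1}\|\mathcal D(Z,Y)-Y\|_2^2\le\delta+o_P(1).\tag{S10}$$

*Step 3: posterior means of the hidden vectors.* Let $B$ be an independent standard Brownian motion in $\mathbb R^n$. Put $U_\tau=\tau\theta F+B_\tau$, and let $\mathcal F_\tau$ be generated by $Z$, $Y$ and $(U_{\tau'})_{\tau'\le\tau}$. All bounds below are uniform in $\tau\in[0,1]$. The posterior of $\sigma$ given $\mathcal F_\tau$ is proportional to
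$$\pi_0(\sigma)\exp\Big\{\sum_{i,l}V_l(z_i,Y_i)+\theta F^TU_\tau-\tfrac12\tau\theta^2\|F\|_2^2\Big\}.\tag{S11}$$

Let $\psi_k=Y$ at a leaf and $\psi_k=\bigodot_{l\in\operatorname{ch}(k)}Zu_l$ otherwise. Define
$$\bar u_k=q\rho_kZ^T\psi_k/n.$$
Let $\tilde u_{kj}$ be the mean of $u_{kj}$ given $\mathcal F_\tau$ and all entries of $\sigma$ except $\sigma_{kj}$. We claim that
$$\|\tilde u_k-\bar u_k\|_2\prec q\Omega_k.\tag{S12}$$

First, let $\psi(z,Y)$ be either $Y$ or a fixed product of the linear forms $z^Tu_l$. Gaussian integration by parts gives
$$E(z_j\psi\mid\sigma)=E\Big(\partial_j\psi+\psi\sum_l\partial_jV_l\ \Big|\ \sigma\Big)=O(n^{-1/2}),$$
because each derivative produces a factor $u_{lj}$. By Rosenthal's inequality,
$$n^{-1/2}\sum_iz_{ij}\psi(z_i,Y_i)\prec1.\tag{S13}$$

Outside an event of probability smaller than any power of $1/n$, clipping is inactive both at $\sigma$ and after changing any one entry of $\sigma$. The exceptional event is negligible, because all quantities involved have polynomially bounded moments.

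Change $\sigma_{kj}$ by $\Delta$, where $|\Delta|\le2$. The exponent in (S11) changes in the following ways.

- The term $V_k$ contributes $\Delta\eta_j$, where $\eta_j=\rho_kn^{-1/2}(Z^T\psi_k)_j$. This quantity does not depend on $\sigma_{kj}$, and $\eta_j\prec\rho_k$ by (S13).
- If $k$ has a parent, the parent's term contributes $\prec\rho_{k+1}$, again by (S13).
- If $k$ is a root, $F$ changes by a vector $D$ with $\|D\|_2\prec1/\Omega_L$. The last two terms of the exponent change by $\theta D^TB_\tau-\tfrac12\tau\theta^2\|D\|_2^2$. This is $\prec n^{-1/2}/\Omega_L$, since $D$ is independent of $B$.

The conditional law of $\sigma_{kj}$ is thus its $\pi_0$-law tilted by $\exp\{\sigma_{kj}\eta_j+O(\varrho_j)\}$, where $\varrho_j\prec\rho_{k+1}+n^{-1/2}/\Omega_L$. Its mean is $q\eta_j+O(\eta_j^2+\varrho_j)$. Since $\bar u_{kj}=n^{-1/2}q\eta_j$ and $d\le n$, (S8) proves (S12).

*Step 4: the posterior mean of $F$ is the decoder.* For $0\le k\le L$, define $F^{[k]}$ by (S3) and (S4), except that $\mu_l$ is replaced by $Zu_l/\omega_l$ for every $l\le k$. Then $F^{[0]}=\mathcal D(Z,Y)$, and $F^{[L]}=F$ when clipping is inactive.

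Passing from $F^{[k]}$ to $F^{[k-1]}$ replaces $u_k$ by $\bar u_k$, because $\omega_k=q\rho_k\prod_{l\in\operatorname{ch}(k)}\omega_l$. Node $k$ occurs only once, so
$$F^{[k]}-F^{[k-1]}=M_k(u_k-\bar u_k).$$
The matrix $M_k$ and the vector $\bar u_k$ depend on $\sigma$ only through $\sigma_1,\dots,\sigma_{k-1}$.

Up to a scalar, $M_k$ is a product of copies of $W$, diagonal matrices and one factor $Z$. The diagonals are stable by Lemma S4, applied conditionally on $\sigma$. The scalar is a coefficient $c_R$ divided by the $\omega_l$ of disjoint subtrees contained in $\{1,\dots,k\}$. Hence $\|M_k\|\prec n^{1/2}/\Omega_k$.

Conditioning column by column gives
$$E\big(F^{[k]}-F^{[k-1]}\mid\mathcal F_\tau\big)=E\{M_k(\tilde u_k-\bar u_k)\mid\mathcal F_\tau\}.$$
By (S12) and Jensen's inequality, this vector has norm $\prec qn^{1/2}$. Summing over $k$,
$$\|E(F\mid\mathcal F_\tau)-\mathcal D(Z,Y)\|_2\prec qn^{1/2}.\tag{S14}$$

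*Step 5: the mixtures are close.* The law of $(Z,Y)$ is the same under $\mathsf H_0$ and $\mathsf H_1$. Given $(Z,Y)$, the vector $w$ is distributed as $U_1$ under $\mathsf H_0$ and as $\theta Y+B_1$ under $\mathsf H_1$.

By the innovation theorem, $U$ is an $\mathcal F_\tau$-Brownian motion plus the bounded drift $\theta E(F\mid\mathcal F_\tau)$ (Liptser and Shiryaev, 2001, Chapter 7). Girsanov's formula and data processing bound the Kullback–Leibler divergence between the two conditional laws of $w$ by
$$\frac{T^2}{2n}\int_0^1E\big\{\|E(F\mid\mathcal F_\tau)-Y\|_2^2\ \big|\ Z,Y\big\}\,d\tau.$$
By (S10) and (S14), this is at most $T^2\delta/2+o_P(1)=1/8+o_P(1)$. Pinsker's inequality and bounded convergence show that the two mixtures are within $1/4+o(1)$ in total variation.

Their first coefficients differ by $2Tn^{-1/2}$. Every estimator therefore errs by at least $Tn^{-1/2}$ with probability at least $3/8-o(1)$ under one of the mixtures. By Step 1, the same holds for some member of $\mathcal P_n(n^a)$. ∎

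### A.4 Proof of Corollary 3

Every sequence of models in $\mathcal P_n(s_n)$ satisfies Assumptions 1 and 2 with common constants. It also satisfies Assumption 3. Indeed, the failure probability is at most $e^{-cn}$ for a Gaussian design, and the design density is at most $e^{n/\log n}$ times the Gaussian density.

If $\limsup\log s_n/\log n<1$, Theorem 1 applies along every such sequence with one fixed $K$. This gives the uniform root-$n$ rate. Otherwise, for each $a<1$ we have $s_n\ge n^a$ infinitely often. Theorem 2, applied for every $T$, then excludes a uniform $O_P(n^{-1/2})$ error. ∎
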